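# Safe Exit Controllers Optimal for Two Deadlines: A Reflection Criterion for Stochastic Integrators on Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a safe exit controller can be optimal without knowing its deadline. We treat stochastic differential equations (SDEs) in dimension $n\ge2$ with constant coefficients and nondegenerate noise. The state must leave a bounded, strongly convex $C^3$ set lying inside the safe set. Two cases are covered: the available velocities form either a polytope other than a point, or a $C^1$ convex body in an affine subspace of dimension at least two. In this setting we prove that three properties are equivalent. The first is that one control maximizes the exit probability for two different deadlines from some initial state. The second is that time-invariant controllers approach the optimal probability for some deadline and initial state. The third is that, once the noise is made isotropic, the velocity set and a translate of the set to be left are invariant under an explicit family of reflections. For a polytope, these are the reflections that reverse its edge directions. Under this symmetry, one explicit feedback is optimal for all deadlines and initial states.

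## I. Introduction

Many systems driven by noise must leave an undesirable region before a deadline. The best input generally depends on the time that remains, whereas the controllers used in practice often depend on the state alone. It is therefore useful to know when this restriction costs nothing.

Barrier certificates bound exit probabilities of SDEs from above [1]. Xue [2] took up lower bounds and posed the safe exit problem: find a locally Lipschitz feedback $u(x)$ that drives the system out of a safe but uncomfortable set by time $T$ with the largest guaranteed probability. The feedback in [2] comes from an online linear program in which $T$ does not appear. Time-dependent certificates were later developed in [3], and [4] compared time-varying and time-invariant certificates in discrete time. These works concern bounds. Exact optimality of time-invariant laws is classical in some symmetric problems [5], [6], where symmetry is a hypothesis.

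A separate literature derives symmetry from time invariance. Alessandrini [7] showed that a bounded conductor with constant initial and boundary temperatures is a ball if all its isothermic surfaces are stationary. Magnanini and Sakaguchi [8] obtained this from a single surface under geometric assumptions, and [9] removed the initial and boundary conditions. The work closest to ours is [10], which derives mirror symmetry from a time-invariant surface of a sign-changing caloric function. That surface is assumed locally flat, except in the plane.

In this paper, we ask when the safe exit problem has a solution that does not depend on the deadline. We answer this for Problem II of [2], with constant coefficients, nondegenerate noise, a strongly convex uncomfortable set, and a polytopic or smooth velocity set (Assumption 1).

The main contribution is a necessary and sufficient condition, Theorem 1. Its substance is necessity: optimality for just two deadlines, from just one state, forces a reflection symmetry of both the set and the actuators. In contrast to [7]–[10], the surfaces here are switching surfaces of an equation with a nonsmooth Hamiltonian, and they may meet in junctions. Their stationarity and their flatness are both proved, in every dimension $n\geq 2$. To our knowledge no such converse was known. The proof borrows the use of short-time asymptotics from [8], and other borrowed techniques are credited where they occur.

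Section II formulates the problem. Section III proves the criterion and applies it to the linear program of [2]. Section IV gives examples, and Section V concludes.

We write $\overline{\mathcal A}$ and $\partial\mathcal A$ for closure and boundary. For a convex function $H$, $\partial H$ is its subdifferential. The operators $\nabla$, $D^2$ and $\Delta$ act in space. For a unit vector $e$, $R_e=I-2ee^\top$.

## II. Preliminaries

Consider the system
$$dx=(f_1+f_2u)\,dt+\sigma\,dW,\qquad x\in\mathbb R^n,\quad n\ge2,$$
where $f_1,f_2,\sigma$ are constant, $\sigma$ is invertible, and $u$ lies in a compact convex set $\mathcal U$. Throughout we use the coordinates $\sigma^{-1}x$, in which
$$dx=v\,dt+dW,\qquad v\in\mathcal V:=\sigma^{-1}(f_1+f_2\,\mathcal U).\tag{1}$$
Let $L=\operatorname{span}(\mathcal V-\mathcal V)$, let $\pi$ be the orthogonal projection onto $L$, and let $M=\max_{\mathcal V}|v|$.

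**Assumption 1.** The uncomfortable set $\mathcal C=\{g<1\}$ is nonempty and bounded, and its closure lies in the safe set. The function $g$ is $C^3$ with positive definite Hessian. One of the following holds.

- *Case A:* $\mathcal V$ is a polytope and $\dim L\ge1$.
- *Case B:* $\dim L\ge2$ and the relative boundary of $\mathcal V$ is $C^1$.

A *control* is a progressively measurable $\mathcal V$-valued process. A *time-invariant controller* is a Borel map from $\overline{\mathcal C}$ to $\mathcal U$. Let $\tau$ be the exit time from $\mathcal C$, and let $d(x)=\operatorname{dist}(x,\partial\mathcal C)$.

**Definition 1 (Optimal Exit Controls).** Let $P(x_0,T)$ be the supremum of $\mathbb P(\tau\le T)$ over all controls, starting from $x_0$. A control attaining it is *optimal for* $(x_0,T)$.

**Definition 2 (Deadline Independence Problem).** Determine when each of the following holds.

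- **(a)** For some $x_0\in\mathcal C$ and $0<T_1<T_2<\infty$, one control is optimal for both $(x_0,T_1)$ and $(x_0,T_2)$.
- **(b)** For some $x_0\in\mathcal C$ and $0<T<\infty$, the supremum of $\mathbb P(\tau\le T)$ over time-invariant controllers equals $P(x_0,T)$.

The supremum in (b) is unchanged if controllers must be locally Lipschitz, as in [2]. Indeed, mollifications of a Borel controller converge almost everywhere, so their Girsanov densities converge in $L^1$.

**Definition 3 (Reflection Condition).** Let $\mathcal E$ be the set of unit edge directions of $\mathcal V$ in Case A, and the unit sphere of $L$ in Case B. The reflection condition is:

- **(c)** There is $c\in\mathbb R^n$ such that $R_e\mathcal V=\mathcal V$ and $R_e(\mathcal C-c)=\mathcal C-c$ for all $e\in\mathcal E$.

Put $H(p)=\max_{v\in\mathcal V}v\cdot p$, so that $\partial H(p)$ is the face of maximizers. For such a face $F$, the set $N_F=\{p:\partial H(p)=F\}$ is a relatively open convex cone. Its relative boundary is the union of the lower-dimensional cones $N_{F'}$ with $F'\supsetneq F$. We have $N_{\mathcal V}=L^\perp$. In Case B the other cones are $L^\perp+(0,\infty)\theta$, with $\theta\in L$ a unit vector.

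The graph of $\partial H$ is closed. Moreover, $\partial H(p)$ is the convex hull of the limits of $\nabla H(p_k)$ as $p_k\to p$ within any full-measure set of differentiability points [11, Thms. 25.5, 25.6]. Hence, for $C^1$ diffeomorphisms $\Psi_1,\Psi_2:\mathcal C\to\mathbb R^n$,
$$\partial H(\Psi_1)\cap\partial H(\Psi_2)\ne\emptyset\ \text{ a.e.}\quad\Longrightarrow\quad\partial H(\Psi_1)=\partial H(\Psi_2)\ \text{ everywhere}.\tag{2}$$

We use three standard facts [12], [13].

**(P1)** The function $S=1-P$ solves
$$S_t=\tfrac12\Delta S-H(-\nabla S)\ \text{ in }\mathcal C,\qquad S=0\ \text{ on }\partial\mathcal C,\tag{3}$$
with initial value $1$. For $0<\alpha<1$ and $t_1>0$, it belongs to $C^{2+\alpha,1+\alpha/2}(\overline{\mathcal C}\times[t_1,t_2])$. For solutions of (3), this norm is controlled by the supremum over a slightly longer time interval. Itô's formula gives, for every control,
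$$P(x_0,T)-\mathbb P(\tau\le T)=\mathbb E\int_0^{T\wedge\tau}\Lambda(x_s,T-s,v_s)\,ds,\tag{4}$$
where $\Lambda(x,t,v)=H(-\nabla S)+v\cdot\nabla S\ge0$.

**(P2)** Positive multiples of solutions of (3) are solutions. A difference of two solutions satisfies a linear equation with drift bounded by $M$, so the comparison principle holds. If the difference is nonnegative and nonzero at some time, it is comparable to $d$ at each later time, by the strong maximum principle and Hopf's lemma.

**(P3)** For every control and every event $A$ determined by the path up to time $T$,
$$\mathbb P(A)\ge\exp(-M^2T)\,\mathbb P^0(A)^2,$$
where $\mathbb P^0$ is Wiener measure started at $x_0$. This follows from Girsanov's theorem and the Cauchy–Schwarz inequality.

## III. Deadline-Independent Exit Controllers

Put $\psi=-\log S$ and
$$F(x,t)=\partial H(\nabla\psi(x,t)).$$
This is the set of optimal velocities at $x$ when time $t$ remains: $\Lambda(x,t,v)=0$ exactly when $v\in F(x,t)$.

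Subsection III-A shows that the level sets of $F(x,t)$ are analytic manifolds. Subsection III-B shows that (a) or (b) makes them stationary and flat. Subsection III-C derives the reflection criterion, and Subsection III-D treats the linear program. Assumption 1 is in force throughout.

### A. Regularity of the Switching Sets

The first lemma follows the approach of [14] for log-concavity and the strong maximum principle idea of [15] for strictness.

**Lemma 1.** *For each $t>0$, $D^2\psi$ is positive definite and $\nabla\psi(\cdot,t)$ is a $C^1$ diffeomorphism of $\mathcal C$ onto $\mathbb R^n$. The same holds with $S$ replaced by any positive classical solution of (3) that is log-concave in $x$.*

*Proof.* Let $h=t/k$ and
$$Q_hf(x)=\min_{v\in\mathcal V}\mathbb E\big[f(x+vh+W_h);\ x+vs+W_s\in\mathcal C\text{ for all }s\le h\big].$$
For fixed $v$, the expectation preserves log-concavity, by time discretization and Prékopa's theorem that marginals of log-concave functions are log-concave. So does the minimum. Thus $Q_h^k1$ is log-concave.

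This function is the least survival probability among controls that are constant on the $k$ grid intervals. Given any control, replace it on each interval by its average over the preceding one, with an arbitrary value on the first. The path changes by $O(h)$. Almost surely, the original path either stays in $\mathcal C$ on $[0,t]$ or leaves $\overline{\mathcal C}$. Hence $Q_h^k1\to S(\cdot,t)$, and $\psi$ is convex.

For strictness, note that
$$\psi_t=\tfrac12\Delta\psi-\tfrac12|\nabla\psi|^2+H(\nabla\psi).\tag{5}$$
Fix a unit vector $\xi$ and put
$$q=\varepsilon^{-2}\big[\psi(x+\varepsilon\xi,t)+\psi(x-\varepsilon\xi,t)-2\psi(x,t)\big]\ge0 .$$
Let $p_\pm$ and $p$ be the gradients at these three points, and let $\bar p=(p_++p_-)/2=p+\varepsilon^2\nabla q/2$. On compact sets $\psi$ is convex with Lipschitz gradient, so
$$|p_\pm-p|^2\le C\big[\psi(x\pm\varepsilon\xi,t)-\psi(x,t)\mp\varepsilon\,\xi\cdot p\big]\le C\varepsilon^2q.$$
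By (5) and convexity of $H$,
$$q_t-\tfrac12\Delta q\ge\varepsilon^{-2}\Big[2H(\bar p)-2H(p)-|\bar p|^2+|p|^2-\tfrac14|p_+-p_-|^2\Big]\ge-C|\nabla q|-Cq,$$
with $C$ locally independent of $\varepsilon$.

The weak Harnack inequality [13] therefore holds for $q$ uniformly in $\varepsilon$ and passes to the limit $\psi_{\xi\xi}$. If $\psi_{\xi\xi}$ vanished at one point, it would vanish throughout $\mathcal C$ at earlier times. This is impossible because $\psi\to\infty$ at $\partial\mathcal C$. Finally, $\nabla\psi$ is onto because $\psi-p\cdot x$ attains its minimum for every $p$. ∎

Let $\Sigma_F=\{(x,t)\in\mathcal C\times(0,\infty):F(x,t)=F\}$. The function $S$ need not be smooth across these sets. We straighten them by a transformation of Legendre type, in the spirit of [16], chosen to stay regular at $\partial\mathcal C$. We then use Angenent's parameter method [17].

**Lemma 2.** *Each $\Sigma_F$ is a connected real-analytic submanifold of dimension $\dim N_F+1$. Its time slices are connected real-analytic submanifolds of $\mathcal C$.*

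*Proof.* Connectedness follows from Lemma 1. Fix a compact interval $\mathcal I\subset(0,\infty)$.

*Step 1: a concave transform.* Let $Z=\log(1+S/\eta)$ with $\eta>0$. Then
$$-(\eta+S)D^2Z=-D^2S+\frac{\nabla S\,\nabla S^\top}{\eta+S}.$$
At each point of $\overline{\mathcal C}\times\mathcal I$ this matrix is positive definite for small $\eta$. In the interior this is Lemma 1. On the boundary, $\nabla S\neq0$ and $-D^2S$ is positive definite on the tangent space, because $\partial\mathcal C$ has positive curvature. The right side increases as $\eta$ decreases, so by compactness one $\eta$ gives $D^2Z<0$ on $\overline{\mathcal C}\times\mathcal I$. Also,
$$Z_t=\tfrac12\Delta Z+\tfrac12|\nabla Z|^2-H(-\nabla Z).$$

*Step 2: change of variables.* On the closed unit ball $\overline B$ define
$$\rho(y,t)=\max_{x\in\overline{\mathcal C}}\Big\{x\cdot y+\sqrt{1-|y|^2}\,\sqrt{2Z(x,t)}\Big\}.$$
The maximizer is unique and is characterized by
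$$y=-\nabla Z/m,\qquad m=\sqrt{2Z+|\nabla Z|^2}>0.$$
Thus $x\mapsto y$ is a bijection $\overline{\mathcal C}\to\overline B$, equal to the Gauss map on the boundary. Inside, $y$ is a positive multiple of $\nabla\psi$, so $\Sigma_F$ corresponds to $y\in N_F$.

The derivative of this bijection satisfies
$$m\,D_xy=(I-yy^\top)(-D^2Z)+yy^\top,$$
and it is invertible. For $|y|<1$, multiplication by $(I-yy^\top)^{-1}$ gives a positive definite matrix. For $|y|=1$, a kernel vector $\xi$ satisfies $y\cdot\xi=0$ and then $\xi^\top D^2Z\,\xi=0$.

The envelope theorem gives $\nabla\rho=x-my=x+\nabla Z$ and $\rho_t=Z_t/m$. Consequently,
$$m=\rho-y\cdot\nabla\rho,\qquad x=\nabla\rho+my,\qquad J:=D_yx=mI+(I-yy^\top)D^2\rho,\tag{6}$$
and $D^2\rho=(I+D^2Z)J$. The map $(y,t)\mapsto(x,t)$ is Lipschitz in the parabolic metric. Hence $\rho\in C^{2+\alpha,1+\alpha/2}(\overline B\times\mathcal I)$ for all $\alpha<1$, and
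$$\rho_t=\frac{\operatorname{tr}(D^2\rho\,J^{-1})-n}{2m}+\frac m2|y|^2-H(y).\tag{7}$$
On $\partial B$, $\rho$ equals the support function $H_{\mathcal C}$ of $\mathcal C$, independently of $t$.

By (6), the right side of (7) is rational in $(\rho,\nabla\rho,D^2\rho)$. Its linearization in a direction $\phi$ has principal part $\frac12\operatorname{tr}(J^{-\top}D^2\phi\,J^{-1})$, which is uniformly elliptic. The nonsmooth function $H$ is now only a source term.

*Step 3: parameters.* Fix $y_0\in N_F\cap B$ and a smooth cutoff $\chi$ that equals $1$ near $y_0$ and has small support in $B$. For $q\in\operatorname{span}N_F$ define a vector field $Y_q$ as follows.

- In Case A, or if $F=\mathcal V$, let $Y_q=\chi q$.
- Otherwise write $q=q'+\mu\theta$ with $q'\in L^\perp$, and let $Y_q(y)=\chi(y)\,(q'+\mu\,\pi y/|\pi y|)$.

Then $Y_q(y_0)=q$. For small $q$ and $0\le s\le1$,
$$H(y+sY_q(y))=H(y)+s\,l_q(y),\tag{8}$$
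where $l_q$ is Lipschitz in $y$ and linear in $q$. For the first choice, this holds because $H(y)=\max_{v\in F}v\cdot y$ near $y_0$ and $v\cdot q$ is constant on $F$. For the second, $H$ is affine along $L^\perp$ and positively homogeneous on $L$.

Take $\lambda_0>0$ with $[t_0,t_0+\lambda_0]$ in the interior of $\mathcal I$. For $(\lambda,q)$ near $(\lambda_0,0)$ put
$$r_{\lambda,q}(y,s)=\rho(y+sY_q(y),\,t_0+\lambda s),\qquad (y,s)\in\overline B\times[0,1].$$
These functions share their initial and lateral values. They depend continuously on $(\lambda,q)$ in $C^{2+\alpha,1+\alpha/2}$, since $\rho$ also has larger Hölder exponents. The chain rule turns (7) into an equation $\Phi(r_{\lambda,q},\lambda,q)=0$.

Consider $\Phi$ on the affine space of $C^{2+\alpha,1+\alpha/2}$ functions with these initial and lateral values. It takes values in the space of $C^{\alpha,\alpha/2}$ functions vanishing on $\partial B\times\{0\}$. It is analytic near $(r_{\lambda_0,0},\lambda_0,0)$, by (8) and because $C^{\alpha,\alpha/2}$ is a Banach algebra. Its derivative in $r$ is an isomorphism, by Schauder theory for the linear Dirichlet problem [13].

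The analytic implicit function theorem shows that $r_{\lambda,q}$ is analytic in $(\lambda,q)$. Evaluating it and its gradient at $(y_0,1)$ shows that $\rho$ and $\nabla\rho$ at $(y_0+q,t_0+\lambda)$ are analytic in $(\lambda,q)$. By (6), $x(y,t)$ is jointly analytic in $y\in N_F\cap B$ and $t$. Since $J$ is invertible, this gives analytic embeddings onto $\Sigma_F$ and its slices. ∎

The set $\Sigma_F$ is relatively closed in the open set obtained by deleting all $\Sigma_{F'}$ with $F'\supsetneq F$. We can therefore use the *identity principle*: if $A$ is a closed analytic submanifold of an open set, and a connected analytic submanifold $A'$ of that set has a nonempty relatively open part in $A$, then $A'\subset A$.

### B. Stationarity and Flatness of the Switching Sets

**Lemma 3.** *If (a) or (b) holds, then $F(x,t)$ is independent of $t\in(0,\infty)$.*

*Proof.* *Step 1: a local period.* Let $(\delta,\varepsilon)=(T_2-T_1,T_1)$ under (a), and $\delta=\varepsilon=T/2$ under (b). Suppose that $F(x,t)$ and $F(x,t+\delta)$ are disjoint at some point with $t<\varepsilon$. Then there are $\kappa>0$ and a closed ball $\mathcal B\subset\mathcal C\times(0,\varepsilon)$ on which
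$$\Lambda(x,t,v)+\Lambda(x,t+\delta,v)\ge2\kappa\qquad\text{for all }v\in\mathcal V.$$

Under (a), adding (4) for the two deadlines gives
$$0\ge2\kappa\int_0^{T_1}\mathbb P\big(s<\tau,\ (x_s,T_1-s)\in\mathcal B\big)\,ds.$$
The integral is positive by (P3), a contradiction.

Under (b), take any time-invariant controller, with velocity $v(x)$. Then $\Lambda(x,t,v(x))\ge\kappa$ on a subset of $\mathcal B\cup(\mathcal B+(0,\delta))$ of measure at least $|\mathcal B|$. On this union, the density of killed Brownian motion at time $T-t$ is bounded below. By (P3) and Jensen's inequality, the right side of (4) has a positive lower bound independent of the controller. This contradicts (b).

By (2), we conclude that $F(x,t)=F(x,t+\delta)$ for $t<\varepsilon$.

*Step 2: a global period.* Let $\Sigma'_F=\{(x,t):t>0,\ F(x,t+\delta)=F\}$. We show $\Sigma_F'=\Sigma_F$ by induction on $\dim N_F$. By Lemma 2 and the induction hypothesis, both are connected, closed analytic submanifolds of the same open set. They agree for $t<\varepsilon$, so they coincide. Thus $F(x,\cdot)$ has period $\delta$ on $(0,\infty)$.

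*Step 3: large times.* By (P2), $S(\cdot,2)\ge\beta_0S(\cdot,1)$ for some $\beta_0>0$. Hence $\beta_0S(\cdot,t)\le S(\cdot,t+1)\le S(\cdot,t)$ for $t\ge1$. By (P1), a subsequence of
$$S(x,t+k\delta)\big/\max S(\cdot,k\delta)$$
converges in $C^{2,1}$, on compact subsets of $\overline{\mathcal C}\times\mathbb R$, to a positive log-concave solution $\widetilde S$ of (3).

Fix $h>0$. By comparison, $\sup_xS(x,t+h)/S(x,t)$ is nonincreasing in $t$. Call its limit $\beta$. Hopf's lemma makes the ratios converge uniformly along the subsequence, so
$$\sup_x\widetilde S(x,t+h)/\widetilde S(x,t)=\beta\qquad\text{for all }t.$$
The nonnegative difference $\beta\widetilde S(\cdot,t)-\widetilde S(\cdot,t+h)$ is therefore never comparable to $d$, and it vanishes by (P2). Hence $\Psi=-\nabla\log\widetilde S$ does not depend on time.

Periodicity and the closed graph of $\partial H$ give $F(x,t)\subset\partial H(\Psi(x))$ for all $t$. By Lemma 1, $\Psi$ is a diffeomorphism, so the right side is a singleton for almost every $x$. Now apply (2) at any two times. ∎

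Under (a) or (b), write $F(x)$ for $F(x,t)$ and let $\Gamma_F=\{x:F(x)=F\}$. Near $\partial\mathcal C$, let $\nu(x)=-\nabla d(x)$ be the outer normal at the nearest boundary point.

**Lemma 4.** *Suppose that (a) or (b) holds. Then:*

1. *$F(x)=\partial H(\nu(x))$ for all $x\in\mathcal C$ sufficiently close to $\partial\mathcal C$.*
2. *There is $c$ such that $\Gamma_F\subset c+\operatorname{span}N_F$ for every $F$.*

*Proof.* 1) An inscribed ball and a supporting half-space give
$$\mathbb P\big(W^1_t>d(x)+Mt\big)\le P(x,t)\le\mathbb P\Big(\sup_{s\le t}|W_s|\ge d(x)-Mt\Big).$$
Thus $-2t\log P(x,t)\to d(x)^2$ as $t\to0$, which is Varadhan's formula [18] in this setting.

If $d(x')>d(x)$, then $\psi(x',t)<\psi(x,t)$ for small $t$. By convexity, $\nabla\psi(x,t)\cdot(x'-x)<0$. In a boundary collar where $d$ is $C^1$, it follows that $\nabla\psi/|\nabla\psi|\to\nu$. Hence $F(x)\subset\partial H(\nu(x))$.

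Conversely, let $H$ be differentiable at unit vectors $p_k\to\nu(x)$. The Gauss map is a homeomorphism, so there are $x_k\to x$ with $\nu(x_k)=p_k$. Then $F(x_k)=\{\nabla H(p_k)\}$, so every limit of $\nabla H(p_k)$ lies in $F(x)$. Taking convex hulls gives the reverse inclusion.

2) For a unit vector $\nu\in N_F$, let $\ell_\nu$ be the open chord that starts at the boundary point with normal $\nu$ and has direction $-\nu$. By 1), its initial part lies in $\Gamma_F$. By the identity principle, it stays in $\Gamma_F$ until it meets some $\Gamma_{F'}$ with $F'\supsetneq F$. If it never does, then by 1) the normal $\nu'$ at its far end lies in $\overline{N_F}$. We argue by induction on $\dim N_F$.

*The face $F=\mathcal V$.* If $L^\perp=\{0\}$, then $\Gamma_{\mathcal V}$ is a single point $c$. Otherwise, let $D$ be the projection of $\mathcal C$ onto $L^\perp$. By Lemma 1, $\Gamma_{\mathcal V}$ is the graph of a $C^1$ map $\gamma:D\to L$, which minimizes $\psi$ on each fiber. Each $\ell_\nu$ with $\nu\in L^\perp$ lies in this graph and projects onto a full chord of $D$. Along that chord, $\partial_\nu\gamma=0$.

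Consider the concave function
$$d_D(z)=\min\{H_{\mathcal C}(\nu)-\nu\cdot z:\ \nu\in L^\perp,\ |\nu|=1\},$$
which on $D$ is the distance to $\partial D$. If $\nu$ attains the minimum at $z\in D$, then $z$ lies on the projection of $\ell_\nu$. The superdifferential of $d_D$ at $z$ is the convex hull of these vectors $-\nu$, so the derivative of $\gamma$ annihilates it.

From each point of $D$, the gradient ascent flow of $d_D$ is a Lipschitz curve whose velocity lies almost everywhere in the superdifferential. Along it, $d_D$ increases to its maximum [19, Ch. III]. The map $\gamma$ is constant on each such curve. The maximizer of $d_D$ is unique because $D$ is strictly convex. Hence $\gamma$ is constant, and we take any $c\in\Gamma_{\mathcal V}$.

*The faces $F\ne\mathcal V$.* The cone $N_F$ meets its dual cone. Otherwise a separating vector $\xi\neq0$ would belong to the dual cone and satisfy $\xi\cdot\xi\le0$. Since $0\notin N_F$, there is a unit $\nu\in N_F$ with $\nu\cdot p\ge0$ on $\overline{N_F}$.

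The far normal of $\ell_\nu$ satisfies $\nu'\cdot\nu<0$, so $\nu'\notin\overline{N_F}$. This persists for nearby unit vectors in $N_F$. Each corresponding chord therefore meets some $\Gamma_{F'}$ with $F'\supsetneq F$, which lies in $c+\operatorname{span}N_F$ by induction. Its direction lies in $\operatorname{span}N_F$, so the whole chord lies in $c+\operatorname{span}N_F$.

By 1), the initial parts of these chords fill a relatively open subset of $\Gamma_F$. The identity principle completes the induction. ∎

### C. The Reflection Criterion

It remains to show that a flat switching surface is a mirror, although the drifts on its two sides are not yet known to be mirror images. We compare the two sides with a classical transmutation operator for Sturm–Liouville equations [20].

**Lemma 5.** *Let $e$ be a unit vector, and let $x_*\in\partial\mathcal C\cap e^\perp$ have normal orthogonal to $e$. Let $v^\pm$ be vectors with $v^+-v^-\in\mathbb Re$. Suppose that, in a fixed neighborhood of $x_*$ in $\mathcal C$ and for all $t>0$,*
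$$P_t=\tfrac12\Delta P+v^\pm\cdot\nabla P\ \text{ where }\pm e\cdot x>0,\qquad \partial_eP=0\ \text{ on }e^\perp.$$
*Then $v^-=R_ev^+$. Moreover, $P(R_ex,t)=P(x,t)$ near each point of $\mathcal C\cap e^\perp$ sufficiently close to $x_*$.*

*Proof.* Write $x=x'+ze$ with $x'\perp e$. For $x'\in\mathcal C$ near $x_*$, the chord through $x'$ parallel to $e$ is $-z^-<z<z^+$. By strict convexity it lies in the given neighborhood. We work on $0\le z<z_*:=\min(z^+,z^-)$.

Let $v'$ be the common component of $v^\pm$ in $e^\perp$, and put
$$a^\pm=\pm v^\pm\cdot e,\qquad P^\pm=P(x'\pm ze,t),\qquad\phi^\pm=\exp(a^\pm z)\,\partial_zP^\pm.$$
With $\mathcal D=2\partial_t-\Delta_{x'}-2v'\cdot\nabla_{x'}$, we have
$$\mathcal D\phi^\pm=\phi^\pm_{zz}-(a^\pm)^2\phi^\pm.\tag{9}$$
At $z=0$ both functions vanish, and their $z$-derivatives agree because $P$ is $C^2$ in space. A solution of (9) that vanishes at $z=0$ extends oddly to a solution, which is smooth and analytic in space.

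Let $\kappa=(a^-)^2-(a^+)^2$ and
$$K(z,s)=\sum_{j\ge0}\frac{\big(\kappa(z^2-s^2)/4\big)^j}{(j!)^2},\qquad \mathcal T\phi(z)=\phi(z)-\int_0^zK_s(z,s)\phi(s)\,ds.$$
We have $K_{zz}-K_{ss}=\kappa K$, $K(z,z)=1$ and $K_s(z,0)=0$. Integration by parts gives
$$(\mathcal T\phi)''-\kappa\,\mathcal T\phi=\mathcal T(\phi'')\qquad\text{whenever }\phi(0)=0.$$
Since $\mathcal T$ commutes with $\mathcal D$, the function $\mathcal T\phi^+$ solves the same equation as $\phi^-$, with the same Cauchy data. By that equation, all $z$-derivatives of their difference vanish at $z=0$. Analyticity gives $\phi^-=\mathcal T\phi^+$.

Multiply this identity by $\exp(-a^-z)$, integrate in $z$, and integrate by parts. This yields
$$P^-(z)=\exp\big((a^+-a^-)z\big)P^+(z)+k_0(z)P^+(0)+\int_0^zk_1(z,s)P^+(s)\,ds,$$
where $k_0,k_1$ are continuous and independent of $t$. Let $z\uparrow z_*$ and then $t\downarrow0$. The function $P$ is bounded, equals $1$ on $\partial\mathcal C$, and tends to $0$ inside. Therefore
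$$\mathbf 1_{\{z_*=z^-\}}=\exp\big((a^+-a^-)z_*\big)\,\mathbf 1_{\{z_*=z^+\}}.$$
At least one indicator is $1$, so both are, and $a^+=a^-$. This says $v^-=R_ev^+$. Then $\mathcal T$ is the identity, and $P^+=P^-$. ∎

**Theorem 1.** *For system (1) under Assumption 1, statements (a), (b) and (c) are equivalent. When they hold, every time-invariant controller whose velocity satisfies*
$$v(x)\in\operatorname*{arg\,max}_{v\in\mathcal V}\ v\cdot(x-c)\tag{10}$$
*is optimal for all $x_0\in\mathcal C$ and all $T>0$.*

*Proof.* *Sufficiency.* Assume (c), and translate so that $c=0$. For $e\in\mathcal E$, the function $\psi$ is $R_e$-invariant and strictly convex. Hence $e\cdot\nabla\psi$ has the sign of $e\cdot x$.

The signs of $e\cdot p$ for $e\in\mathcal E$ determine $\partial H(p)$. In Case A, a vertex is a maximizer exactly when no adjacent vertex is better. In Case B, the signs determine the direction of $\pi p$. Thus $F(x,t)=\partial H(x)$. By (4), the feedback (10) is always optimal, which gives (a) and (b).

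For the converse, assume (a) or (b), and translate so that $c=0$ in Lemma 4.

*Necessity in Case B.* By Lemma 4, $\pi\nabla\psi$ is parallel to $\pi x$ wherever $\pi x\ne0$. So $\psi$ is locally constant on the part in $\mathcal C$ of each sphere $\{x'+r\theta:\theta\in L,\ |\theta|=1\}$ with $x'\in L^\perp$. These spheres are connected, and $\psi\to\infty$ at $\partial\mathcal C$. Hence any such sphere that meets $\mathcal C$ is contained in it.

Thus $\mathcal C$ and $\psi$ are invariant under every $R_e$ with $e\in L$. By (5), so is $H(\nabla\psi)$. Since $\nabla\psi$ is onto, $H\circ R_e=H$, that is, $R_e\mathcal V=\mathcal V$.

*Necessity in Case A.* Let $X=(\nabla\psi(\cdot,t))^{-1}$. All statements about $X$ below hold for every $t$. For a vertex $v$, the function $S$ solves a linear equation with constant coefficients on the open set $\Gamma_v$. So $X$ is analytic on the open cone $N_v$.

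*Step 1: edge reflections exchange endpoints.* Let $E=[v^-,v^+]$ be an edge, $e=(v^+-v^-)/|v^+-v^-|$ and $R=R_e$. Choose $x_*\in\partial\mathcal C$ with normal in $N_E$. By Lemma 4, $x_*\in\overline{\Gamma_E}\subset e^\perp$. Near $x_*$, the face $F(x)$ is $v^+$, $E$ or $v^-$ according to whether $\partial_e\psi$ is positive, zero or negative.

On each nearby chord parallel to $e$, the unique minimizer of $\psi$ thus lies in $\Gamma_E\subset e^\perp$. So $\partial_e\psi$ has the sign of $e\cdot x$ there, and Lemma 5 applies. It gives $Rv^+=v^-$, and $X\circ R=R\circ X$ near a point of $N_E$. By analyticity on a convex set,
$$X\circ R=R\circ X\quad\text{on }N_{v^+}\cap RN_{v^-}.\tag{11}$$

*Step 2: they exchange the adjacent cones.* Suppose $N_{v^+}\not\subset RN_{v^-}$. These open convex cones intersect, so $N_{v^+}$ meets the relative interior of a facet of $R\overline{N_{v^-}}$. This relative interior is $RN_{E'}$ for an edge $E'$ at $v^-$. Let $e'$ be the direction of $E'$, and put $\tilde e=Re'$.

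For $p\in N_{v^+}\cap RN_{E'}$, continuity in (11) and Lemma 4 give
$$\tilde e\cdot X(p)=e'\cdot X(Rp)=0.$$
By analyticity, $\tilde e\cdot X=0$ on all of $N_{v^+}\cap\tilde e^\perp$.

Take a boundary point whose normal lies in this last set. Near it, $F(x)=v^+$. The minimizer of $\psi$ on each nearby chord parallel to $\tilde e$ therefore lies in $\tilde e^\perp$, and so does the boundary point itself. Lemma 5, with both drifts equal to $v^+$, gives $\tilde e\cdot v^+=0$. Equivalently, $e'\cdot v^-=0$. Then $R_{e'}$ fixes $v^-$, contradicting Step 1 for $E'$.

Exchanging the roles of the endpoints gives $N_{v^+}=RN_{v^-}$.

*Step 3: propagation.* Call an orthogonal map $Q$ *compatible at* a vertex $v$ if $Qv$ is a vertex, $QN_v=N_{Qv}$, and $X\circ Q=Q\circ X$ on $N_v$. By Steps 1 and 2, each edge reflection is compatible at both endpoints of its edge.

Let $Q$ be compatible at $v$, and let $e$ be the direction of an edge at $v$. The facets of $\overline{N_v}$ are orthogonal to the edges at $v$, so $Qe$ is the direction of an edge at $Qv$. The factorization $Q=R_{Qe}\,Q\,R_e$ shows that $Q$ is compatible at the neighbor $R_ev$.

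The edge graph is connected, so every edge reflection $R$ is compatible at every vertex. Hence $R\mathcal V=\mathcal V$, and $X\circ R=R\circ X$ on $\mathbb R^n$ by continuity. Since $X(\mathbb R^n)=\mathcal C$, we obtain $R\mathcal C=\mathcal C$. ∎

**Remark 1.** In Case A, the reflections in (c) fix $L^\perp$ pointwise and exchange the endpoints of their edges. They therefore generate a finite group acting transitively on the vertices. So (a) and (b) are possible only if $\mathcal V$ is the convex hull of a single orbit of a finite reflection group.

### D. Linear-Program-Based Controllers

At each state, the program of [2] for Problem II maximizes $a-wb$ over $(u,a,b)$, for a fixed weight $w$. The constraints are $u\in\mathcal U$, $a>b$, bounds on $a$ and $b$, and
$$\mathcal L_{g,u}(x):=v\cdot\nabla g(x)+\tfrac12\Delta g(x)\ge ag(x)-b.$$
An input maximizing $\mathcal L_{g,u}(x)$ gives the largest feasible set for $(a,b)$. It is therefore part of a solution whenever the program has one. We call a Borel selection of such inputs a *greedy controller*.

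**Corollary 1.** *Consider system (1) under Assumption 1.*

1. *If (c) holds and $g(c+\cdot)$ is invariant under $R_e$ for all $e\in\mathcal E$, then every greedy controller is optimal for all $(x_0,T)$.*
2. *If (c) fails, then for every $x_0\in\mathcal C$ and $0<T<\infty$ there is $\varepsilon>0$ such that every time-invariant controller satisfies $\mathbb P(\tau\le T)\le P(x_0,T)-\varepsilon$. This includes the controllers produced by the program, for every weight and every function defining $\mathcal C$.*

*Proof.* For 1), the sign argument in the proof of Theorem 1, applied to $g$, gives $\partial H(\nabla g(x))=\partial H(x-c)$. So a greedy controller satisfies (10). Statement 2) is the negation of (b). ∎

## IV. Examples

We apply the criterion in three scenarios, stated in the original coordinates.

1. **One actuator and an ellipsoid.** Let $g(x)=x^\top Ax$ with $A$ positive definite, let $\mathcal U=[-1,1]$, and let $f_2$ be a nonzero column. Then (c) holds exactly when $f_2$ is an eigenvector of $\sigma\sigma^\top A$ and $f_1^\top(\sigma\sigma^\top)^{-1}f_2=0$. In that event, $u=\operatorname{sign}(f_2^\top Ax)$ is optimal for all deadlines. Otherwise no control is optimal for two deadlines from any state.

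2. **Thrusters in a disc.** Let $\mathcal C$ be the unit disc, $\sigma=I$ and $f_1=0$, with each input in $[-1,1]$. Two unit thrusters at angles $0^\circ$ and $60^\circ$ make $\mathcal V$ a rhombus. The problem has two mirror symmetries, but neither is an edge reflection. So time-invariant controllers fall short of the optimum for every initial state and finite deadline. A third unit thruster at $120^\circ$ makes $\mathcal V$ a regular hexagon, and (c) holds. Firing each thruster outward is then optimal for all deadlines.

3. **A shared resource.** Let $\sigma=I$ and $\mathcal V=\{v\ge0:\sum_iv_i=1\}$, with $\mathcal C$ as in Assumption 1. The edge reflections are the transpositions of coordinates. Hence (a) and (b) hold exactly when some translate $\mathcal C-c$ is permutation invariant. It is then optimal to give the entire resource to the largest coordinate of $x-c$.

## V. Conclusion

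This paper characterized deadline-independent optimality in the safe exit problem for nondegenerate stochastic integrators, strongly convex uncomfortable sets, and polytopic or smooth velocity sets. If the reflection condition holds, one greedy feedback is optimal for every deadline. If it fails, no control is optimal for two deadlines, and time-invariant controllers always incur a positive loss.

The result does not estimate the size of that loss. It also does not cover state-dependent coefficients, such as the vehicle model of [2], or Problem I of [2], where part of the boundary is unsafe. These are natural directions for further work.
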